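# On the Power of Averaged Decision Trees in Auto-Regressive Language Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of auto-regressive decision trees (ARDTs) concerns trees that read a sliding window of tokens. The ARDTs trained on language read a different input: an exponentially weighted average of the token embeddings. This paper asks what the averaged model can compute. Although each step shrinks its entire memory by the same factor, we show that in exact arithmetic it is Turing complete. For every rational decay factor and every Turing machine, one finite tree simulates the machine on prompts of all lengths, using $2^{O(S)}$ tokens for a computation with memory $S$. The exponential cost is unavoidable. A model with $P$ real parameters that computes the parity of $n$ bits in $T$ tokens must satisfy $P\log(PT)=\Omega(n)$. Thus, at constant size, parity takes $2^{\Theta(n)}$ tokens with an average, against $O(n)$ with a window.

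## 1 Introduction

A simple next-token predictor can carry out a complex computation if it first generates intermediate tokens. Gan et al. (2024) established this for decision trees, showing that ARDTs efficiently simulate automata, Turing machines and sparse circuits. Their proofs use a sliding window, in which the tree can look up a token at a prescribed position.

Their experiments replace the window by a single vector, updated by $v\leftarrow\alpha v+\Psi(y)$ whenever a token $y$ is appended. They point out this difference, and report that the two representations perform similarly. It is natural to ask which of their theorems hold for the representation that they trained on.

There is reason to expect that none does. The tree cannot rescale the vector or suspend its decay. It can only compare coordinates with finitely many thresholds and add one of finitely many embeddings. After $t$ steps, the whole prompt contributes $O(\alpha^t)$, so every intermediate token pushes the question further out of reach.

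We show that all three simulations survive, at an exponential cost in length. Our contributions are the following.

- We prove that averaged ARDTs are Turing complete. One tree handles prompts of every length, and its parameters involve a single irrational number, which is computable.
- We prove a trade-off between parameters and length for parity, valid for ensembles and for arbitrary real parameters. It shows that constant-size averaged ARDTs need $2^{\Theta(n)}$ tokens in the worst case to simulate automata, and likewise Turing machines with linear memory.
- We show that one fixed tree evaluates every sparse circuit, with the circuit stored in the embedding of one token.

## 2 Related Work

**Chain-of-Thought Expressivity.** The closest work is Gan et al. (2024), who use the length complexity of Malach (2024). Joshi et al. (2025) and Magen et al. (2026) simulate circuits with a single auto-regressive neuron, whose window grows with the circuit. Amiri et al. (2025) prove a linear lower bound on the length needed for parity by hard-attention Transformers. Sarrof et al. (2024) show that state space models with nonnegative gates cannot recognize parity at finite precision. Our lower bound allows both exact arithmetic and intermediate tokens.

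**Universality with a State of Fixed Dimension.** Piecewise affine maps (Koiran et al., 1994) and recurrent networks (Siegelmann and Sontag, 1995) simulate Turing machines by storing a stack in a real number, which an expanding map then pops. Sun (2026) proves Turing completeness for linear attention on unary prompts, using counters that do not decay while idle. These constructions can rescale stored values or hold them fixed. In our model every coordinate contracts at every step, at a common rate that the tokens cannot influence. We know of no earlier universality result under this restriction.

**Piecewise Contractions.** An averaged ARDT is a piecewise affine map with linear part $\alpha I$. Such maps have zero entropy (Kruglikov and Rypdal, 2006). For a family of them, Lima and Ugalde (2006) bound the number of itineraries polynomially under an injectivity condition, which our lower bound does not assume.

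Our construction starts from *contracted rotations*. The function $\Phi$ in Appendix A is a version of their classical conjugacy; see Laurent and Nogueira (2018, Section 5.1). The very good approximations to the associated series go back to Böhmer (1927). We also borrow counter machines from Minsky (1967), and the idea of storing data in delays between clocks from timed automata (Alur and Dill, 1994).

## 3 Theory

Section 3.1 defines the model. Sections 3.2, 3.3 and 3.4 treat automata, Turing machines and sparse circuits.

**Comment 1.** All results concern representation in exact arithmetic. We make no claim that the constructions can be learned, or that they tolerate rounding.

### 3.1 Setting

Fix a rational decay factor $\alpha\in(0,1)$ with denominator $q$, and let $A=1/(1-\alpha)$. Implicit constants may depend on $\alpha$, and logarithms are in base 2.

Let $\mathbb D$ be a finite vocabulary containing an input alphabet $\Sigma$ and a disjoint set of *answer tokens*. Let $\Psi:\mathbb D\to\mathbb R^d$ be an embedding. Each internal node of a decision tree $\mathcal T:\mathbb R^d\to\mathbb D$ tests whether one coordinate is at least some threshold. Given a nonempty prompt $x\in\Sigma^n$, the *averaged ARDT* $(\mathcal T,\Psi)$ generates tokens $y_1,y_2,\dots$ by

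$$
v_0=\sum_{i=1}^n\alpha^{n-i}\Psi(x_i),\qquad y_t=\mathcal T(v_{t-1}),\qquad v_t=\alpha v_{t-1}+\Psi(y_t).
$$

If $\mathcal T$ has $s$ internal nodes, the model has $P=d|\mathbb D|+s$ *parameters*: its embedding entries and its thresholds.

> **Definition 2.** An averaged ARDT computes $f:\Sigma^n\to\mathbb D$ in *length complexity* $T$ if $y_T=f(x)$ for every $x\in\Sigma^n$.

### 3.2 Simulating Automata

An automaton computes the function that sends a string to the state reached after reading it. We take its states as the answer tokens.

> **Theorem 3.** For every automaton there is one averaged ARDT that, for all $n$, computes its function on $\Sigma^n$ in length complexity $2^{O(n)}$.

The model does not depend on $n$. No sliding-window tree has this property for parity, since it ignores everything outside its window. Theorem 3 is a special case of Theorem 6 below, and both are proved in Appendix A.

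On the other hand, for each $n$, a sliding-window tree of constant size needs only $O(n)$ tokens (Gan et al., 2024, Theorem 3). We now show that this gap cannot be closed.

> **Theorem 4.** There is a constant $c>0$, depending only on $\alpha$, such that every averaged ARDT with $P$ parameters that computes parity on $\{0,1\}^n$ in length complexity $T$ satisfies
> $$P\log(PT)\ge cn.$$

In particular, $T=2^{\Omega(n)}$ when $P$ is constant. The proof forces the tree to examine the prompt at $\Omega(n)$ different scales. Two successive examinations produce a very small linear combination of the parameters. A pigeonhole argument then limits how many scales these combinations can occupy.

*Proof of Theorem 4.* Fix an integer $B$ with $\gamma=\alpha^B\le1/4$, and let $r=\lceil n/B\rceil$. For $u\in\{0,1\}^r$, consider the prompt with $u_i$ in position $n-B(i-1)$ and zeros elsewhere. Its initial vector is

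$$
v_0(0^n)+z(u)\,w,\qquad\text{where}\quad w=\Psi(1)-\Psi(0),\quad z(u)=\sum_iu_i\gamma^{i-1}.
$$

We can run the model from $v_0(0^n)+zw$ for any real $z$. To a prefix $u$ of length $j$, assign the interval $[z(u),\,z(u)+\gamma^j/(1-\gamma)]$. It has length at most $4\gamma^j/3$. It contains the intervals of $u0$ and $u1$, and these two are at distance at least $2\gamma^j/3$.

*Step 1: many scales.* We choose nested intervals $I_0\supset\dots\supset I_r$, where $I_j$ belongs to a prefix of length $j$. For $j<r$, the interval $I_j$ contains prompts of both parities. So there is a first time $t_j<T$ at which the test of some node, applied to $v_{t_j}$, is not constant over $z\in I_j$. Fix such a node, with coordinate $\kappa_j$ and threshold $\tau_j$.

The tokens $y_1,\dots,y_{t_j}$ are constant on $I_j$. Hence coordinate $\kappa_j$ of $v_{t_j}$ is affine on $I_j$, with slope $\alpha^{t_j}w_{\kappa_j}\ne0$, and it equals $\tau_j$ at some $\xi_j\in I_j$. Let $I_{j+1}$ be a child interval at distance at least $\gamma^j/3$ from $\xi_j$. Then $t_0\le t_1\le\cdots$, and

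$$
\gamma^i/3\le|\xi_j-\xi_i|\le4\gamma^i/3\qquad(i<j).\tag{1}
$$

*Step 2: small combinations.* Fix a coordinate $\kappa$, tested by $s_\kappa$ nodes. It has $m=|\mathbb D|+s_\kappa$ parameters. Call $(i,j)$ a *pair* if $i<j$ are consecutive among the indices with $\kappa_i=\kappa_j=\kappa$, and call $\ell=t_j-t_i$ its *gap*.

In the run from $z=\xi_j\in I_i$, coordinate $\kappa$ equals $\tau_i+\alpha^{t_i}w_\kappa(\xi_j-\xi_i)$ at time $t_i$, and $\tau_j$ at time $t_j$. Therefore

$$
\Lambda_{ij}:=\tau_j-\alpha^\ell\tau_i-\sum_{t=t_i+1}^{t_j}\alpha^{t_j-t}\Psi_\kappa(y_t)=\alpha^{t_j}w_\kappa(\xi_j-\xi_i)\ne0.\tag{2}
$$

The *class* of the pair is the power of two $U$ with $U/2<\ell+1\le U$. For a pair of class $U$, the number $q^U\Lambda_{ij}$ is an integer combination of the $m$ parameters. Its coefficients have absolute value at most $Uq^U\le H:=(2q)^U$.

*Step 3: counting pairs.* List the pairs of class $U$ in order, and suppose that $(i',j')$ comes $G$ places after $(i,j)$. Then $i'-i\ge G$, and $t_{j'}-t_j$ is at least the sum of $G$ gaps from this class. By (1), (2) and $\gamma\le\alpha$,

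$$
|\Lambda_{i'j'}/\Lambda_{ij}|\le4\alpha^{t_{j'}-t_j}\gamma^{i'-i}\le4\alpha^{GU/2}.
$$

For a suitable $G=O(1+(\log m)/U)$, this is at most $1/(4mH+1)$. Lemma 10 in Appendix A shows that $2m$ such combinations cannot decrease at this rate. So the class contains at most $2mG$ pairs.

Summing over the powers of two $U\le2T$, we find $O(m\log(PT))$ indices $j$ with $\kappa_j=\kappa$. The values of $m$ sum to $P$ over the coordinates. Hence $n/B\le r=O(P\log(PT))$. ∎

**Comment 5.** The proof uses only that the next token is a function of the outcomes of $s$ tests. It therefore covers the tree ensembles with nearest-embedding decoding of Gan et al. (2024), with $s$ the total number of internal nodes.

For polynomial length, Theorem 4 gives $P=\Omega(n/\log n)$. This is tight up to the logarithm when $\alpha\le1/2$. Keep the time $t$ and a running parity in one coordinate, as in Lemma 12, and keep $\alpha^t\sum_{i=t}^{n-1}\alpha^ix_{n-i}$ in another. Comparing the latter with $\alpha^{2t}$ reveals $x_{n-t}$, and the next token subtracts $\alpha^{2t+1}x_{n-t}$. This uses $O(n)$ parameters and $O(n)$ tokens.

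### 3.3 Simulating Turing Machines

We consider deterministic Turing machines with an unbounded tape, whose halting states are labeled by answer tokens. The *memory* of a computation is the number of cells it uses, including those of the input. Let

$$
\rho=\frac{\sqrt5-1}{2},\qquad\theta=\sum_{i\ge1}\lfloor i\rho\rfloor\,\alpha^i.
$$

> **Theorem 6.** For every Turing machine $\mathcal M$ there are an averaged ARDT and a constant $C$ such that, for every prompt $x$:
>
> 1. If $\mathcal M$ halts on $x$ with answer $\omega$ and memory $S$, then $y_t=\omega$ for all $t\ge2^{CS}$.
> 2. If $\mathcal M$ does not halt on $x$, no answer token is generated.
>
> All parameters lie in $\mathbb Q+\mathbb Q\theta$, and the tokens of $\Sigma$ are embedded as standard basis vectors.

Parity has linear memory, so by Theorem 4 the bound cannot be improved to $2^{o(S)}$.

The proof overcomes two obstacles. The first is that stored values decay. We therefore store integers as *delays*. A contracting coordinate can generate the Fibonacci word, and comparing shifted copies of this word gives a clock whose ticks are geometrically spaced. Two such clocks, started $\Delta$ steps apart, reproduce the delay $\Delta$ indefinitely. This yields unbounded counters.

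The second obstacle is that the prompt has shrunk by $\alpha^t$ at time $t$. To read it, the tree must make corrections smaller than $\alpha^t$ out of embeddings of constant size. We use blocks of tokens whose contributions cancel almost perfectly, and schedule them so that the remainders shrink slightly faster than the prompt. The remainders serve as the steps of a binary search. The full proof is in Appendix A.

> **Corollary 7.** There is a map of a cube in $\mathbb R^d$ into itself, equal to $v\mapsto\alpha v+b_i$ on each of finitely many boxes, for which it is undecidable whether the orbit of a given rational point enters a fixed union of these boxes. All its parameters are computable.

*Proof.* Apply Theorem 6 to a universal machine, and take the map $v\mapsto\alpha v+\Psi(\mathcal T(v))$ on a large cube centered at the origin. The boxes correspond to the leaves. The target consists of the leaves labeled by answer tokens. ∎

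**Comment 8.** The irrational constant cannot be removed in general. Let $\alpha=1/2$, and suppose that all parameters are multiples of $1/Q$ for an integer $Q$. After multiplication by $2^t$, each test at time $t$ compares a coordinate of $v_0$ with a multiple of $1/Q$. So the output changes only a bounded number of times as $z=\sum_i\alpha^{n-i}x_i$ increases through $[0,2]$. Parity changes at least $2^{n-1}$ times, so the model fails for large $n$.

### 3.4 Simulating Sparse Circuits

A circuit over $\Sigma$ is *$k$-sparse* if every gate is a function of at most $k$ earlier nodes. Its size counts all nodes, including the inputs. We use a copy of $\Sigma$ as the answer tokens.

> **Theorem 9.** Fix $\Sigma$ and $k$. There is an averaged ARDT with a token $\langle\mathrm{START}\rangle$ such that, by changing only $\Psi(\langle\mathrm{START}\rangle)$, it computes any given $k$-sparse circuit of size $N\ge2$ in length complexity $2^{O(N\log N)}$.

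For $k,|\Sigma|\ge2$, Theorem 4 gives a lower bound of $2^{\Omega(N)}$.

*Proof of Theorem 9.* We use the program and notation of Appendix A. Describe the circuit by a binary string $u$ of length $O(N\log N)$. Give the program two more registers, and let its first step add $\alpha z_0(u)$ and $\alpha z_1(u)$ to them. This step depends on no test. We give it a state that is never revisited, so it corresponds to a single token, $\langle\mathrm{START}\rangle$.

From time 1 onward, the new registers behave as if they had held $z_0(u)$ and $z_1(u)$ at time 0. The reader of Lemma 17 first acts on its registers at time 3, so it can process them alongside the prompt. In the proof of Theorem 6, let the worker repeat until it has decoded both $u$ and $x$, and then evaluate the circuit. The strings and the memory have size $O(N\log N)$, which gives the bound. ∎

## 4 Discussion

Windows and averages performed similarly in the experiments of Gan et al. (2024), but they have different computational powers. A fixed tree with a window is a finite-state machine, whereas a fixed tree with an average can be universal. For a given input length, however, a small tree with a window can be exponentially faster. Neither exact arithmetic nor an ensemble of constant size closes this gap. For tasks that contain parity, an averaged model with a fixed decay factor needs nearly linearly many parameters to answer in polynomial length.

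Several quantitative questions remain. We have not determined the trade-off between the two ends of Theorem 4, or removed the factor $\log N$ in Theorem 9. Our lower bound also does not show that $2^{\Omega(S)}$ tokens are needed when the memory $S$ is much larger than the prompt.

## A Additional Proofs

The first lemma completes the proof of Theorem 4. It uses the pigeonhole argument of Siegel's lemma.

**Lemma 10.** *Let $\lambda_1,\dots,\lambda_{2m}$ be nonzero reals, each an integer combination of the same $m$ reals, with coefficients bounded in absolute value by an integer $H\ge1$. Then $|\lambda_{i+1}|>|\lambda_i|/(4mH+1)$ for some $i$.*

*Proof.* Let $R=4mH$. Combine the $2m$ coefficient vectors with weights in $\{0,\dots,R\}$. There are $(R+1)^{2m}$ choices of weights, and at most $(4mHR+1)^m=(R^2+1)^m$ results. Two results coincide, so $\sum_ia_i\lambda_i=0$ for some integers $|a_i|\le R$ that are not all zero.

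Let $i$ be the first index with $a_i\ne0$. If the conclusion fails, the later terms have total absolute value strictly less than $R|\lambda_i|\sum_{j\ge1}(R+1)^{-j}=|\lambda_i|$. This is a contradiction. ∎

The rest of the appendix proves Theorems 3 and 6.

### A.1 Register programs

For $a\in\Sigma$ and $x\in\Sigma^n$, let $z_a(x)=\sum_{i:\,x_i=a}\alpha^{n-i}\in[0,A]$.

**Definition 11.** A *register program* has finitely many states, numbered from 0, and finitely many real registers. At time 0 it is in state 0. For each $a\in\Sigma$ a register $R_a$ holds $z_a(x)$, and all other registers hold 0.

At each time the program evaluates a fixed finite list of tests, each asking whether a register is at least a constant. The state and the outcomes determine the next state and a vector $b$. The register vector then changes from $r$ to $\alpha r+b$, and we say that the step *adds* $b$. Each answer $\omega$ has a final state, in which the program stays and adds 0.

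Finitely many programs can run in parallel and exchange finite messages, by taking the product of their state sets.

**Lemma 12.** *Every register program is realized by an averaged ARDT. The vector $v_t$ consists of the state and the registers at time $t$, and $y_{t+1}=\omega$ exactly when that state is the final state of $\omega$.*

*Proof.* Embed $a\in\Sigma$ as the basis vector of $R_a$. For each transition from state $\mu$ to state $\mu'$ that adds $b$, introduce a token with embedding $(\mu'-\alpha\mu,\ b)$. The token of the transition at a final state is the corresponding answer token. The tree finds $\mu$ from the first coordinate, evaluates the tests, and outputs the token of the required transition. The first coordinate becomes $\alpha\mu+\mu'-\alpha\mu=\mu'$, and the registers become $\alpha r+b$. ∎

### A.2 Clocks

For $j\in\mathbb Z$, let $p_j$ be the fractional part of $j\rho$, and let $c_j=\lfloor(j+1)\rho\rfloor-\lfloor j\rho\rfloor$. Then $p_{j+1}=p_j+\rho-c_j$. Define

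$$
\Phi(u)=\sum_{i\ge1}\alpha^i\lceil u-i\rho\rceil,\qquad g_j=\Phi(p_j).
$$

Comparing the series term by term gives

$$
\Phi(u')-\Phi(u)=\sum_{i\ge1:\ u\le p_i<u'}\alpha^i\qquad(0\le u\le u'<1).\tag{3}
$$

Also $\Phi(u+1)=\Phi(u)+\alpha A$ and $\Phi(u+\rho)=\alpha\Phi(u)+\alpha\lceil u\rceil$. Hence

$$
g_{j+1}=\alpha g_j+b_j,\qquad b_j:=\alpha\lceil p_j\rceil-\alpha Ac_j.\tag{4}
$$

For $j\ge1$ we have $\lceil p_j\rceil=1$, so $b_j$ depends only on $c_j$. Since $g_0=-\theta$, every $g_j$ lies in $\mathbb Q+\mathbb Q\theta$.

A *head of age* $j\ge1$ is a register with a value in $[g_j,\ g_j+\alpha^j)$.

**Lemma 13.** *A program that keeps a bounded number of heads at once can start a head at any time $t$, so that it has age $j$ at time $t+j$ until it is discarded. From a head of age $j$, the program can read $c_j$ and $c_{j+1}$.*

*Proof.* Let $u\in[0,1)$. By (3), a head of age $j$ has value at least $\Phi(u)$ if and only if $p_j\ge u$. Testing against $g_{-1}$ and $g_{-2}$ therefore gives

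$$
c_j=\mathbf 1\{p_j\ge1-\rho\},\qquad c_j+c_{j+1}=1+\mathbf 1\{p_j\ge2-2\rho\}.
$$

By (4), adding $b_j$ produces a head of age $j+1$.

To start a head, add $g_1+\alpha/2$ to a register of absolute value less than $1/2$. The result lies in $(g_1,g_1+\alpha)$. Values of heads are bounded in terms of $\alpha$. So a discarded register is usable again after a constant number of steps that add 0, and a finite pool of registers suffices. ∎

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and let

$$
\delta_k=F_k\rho-F_{k-1}=(-1)^{k-1}\rho^k.
$$

Write $\|\cdot\|$ for the distance to the nearest integer. We use the best-approximation property of continued fractions (Khinchin, 1964): if $k\ge2$ and $0<|i|<F_{k+1}$, then $\|i\rho\|\ge\rho^k$. Let $J_k\subset\mathbb R/\mathbb Z$ be the image of the open interval between $0$ and $\delta_k$.

**Lemma 14.** *Let $k\ge4$. Among the integers $i$ with $i\rho\in J_k$, the smallest positive one is $F_{k+2}$ and the largest negative one is $-F_{k+1}$.*

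*Proof.* Both integers qualify, because $\delta_{k+2}$ and $-\delta_{k+1}$ lie between $0$ and $\delta_k$. If $i\rho\in J_k$, then $\|i\rho\|$ and $\|(i-F_k)\rho\|$ both lie in $(0,\rho^k)$. So $|i|\ge F_{k+1}$ and $|i-F_k|\ge F_{k+1}$. This means $i\le-F_{k+1}$ or $i\ge F_{k+2}$. ∎

Given an eventually periodic binary sequence $\varepsilon_4,\varepsilon_5,\dots$, put

$$
t_k=F_{k+1}-5-\sum_{4\le i<k}\varepsilon_i\qquad(k\ge4).\tag{5}
$$

Then $t_4=0$ and $t_{k+1}-t_k=F_k-\varepsilon_k$. We call the steps from time $t_k$ to time $t_{k+1}$ *round $k$*.

**Lemma 15.** *There is a register program, called a clock, that recognizes each time $t_k$ and starts a head $H_k$ at that time. If $\varepsilon_k=0$, it also recognizes time $t_{k+1}-1$. It discards $H_k$ at time $t_{k+2}$.*

*Proof.* The finite state tracks the sequence $\varepsilon$ and counts the steps of round 4. Let $k\ge5$. At time $t_k+j$ with $j\ge1$, the head $H_k$ has age $j$, and $H_{k-1}$ has age $j+F_{k-1}-\varepsilon_{k-1}$. By Lemma 13, the program can compare $c_{j+F_{k-1}}$ with $c_j$. Their difference is $e(j+1)-e(j)$, where

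$$
e(i)=\lfloor i\rho+\delta_{k-1}\rfloor-\lfloor i\rho\rfloor.
$$

For $i\ge1$, we have $e(i)\ne0$ exactly when $-i\rho\in J_{k-1}$. By Lemma 14, this first happens at $i=F_k$. So the first disagreement occurs at $j=F_k-1$. The program ends the round at that time if $\varepsilon_k=1$, and one step later if $\varepsilon_k=0$. ∎

By Lemma 13, a clock can be started at any time, with the times $t_k$ measured from its start.

### A.3 Counters

A *counter machine* has a finite control and finitely many counters with values in $\mathbb N$, initially zero. Its instructions increment a counter, decrement a positive counter, or test a counter for zero.

**Lemma 16.** *A register program can execute any counter machine. An instruction on a counter with value $V$ takes $O(V+1)$ steps, with an absolute constant.*

*Proof.* Use clocks with $\varepsilon\equiv0$. Say that such a clock *ticks* at the ages $\pi_i=t_{2i+4}=F_{2i+5}-5$, for $i\ge1$. Then $\pi_1=8$ and $2\pi_i<\pi_{i+1}\le5\pi_i$.

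A counter with value $V$ consists of two clocks $X$ and $Y$, where $Y$ was started $\Delta=V+2$ steps after $X$. Initially they are started at times 0 and 2. Each counter repeats the following cycle, whether or not it has an instruction to serve. The cycle begins when $Y$ starts.

Let $\pi_i$ be the first tick age greater than $\Delta$, so that $\pi_i\le5\Delta$. The program waits for the second tick of $X$ after the cycle begins. This comes at some time $u$, when $X$ has age $\pi_{i+1}\le25\Delta$. Since $\pi_i+\Delta<\pi_{i+1}$, the $i$-th tick of $Y$ has already occurred. So the next tick of $Y$ is at time $u+\Delta$. In particular, $V=0$ exactly when this tick comes two steps after $u$, which the finite state can detect.

The program starts a clock $X'$ at time $u+1$. At time $u+\Delta$ it chooses $\eta=1$ if an increment is pending, $\eta=-1$ if a decrement is pending, and $\eta=0$ otherwise. It starts a clock $Y'$ at time $u+\Delta+1+\eta$. The pair $(X',Y')$ represents $V+\eta$, and it replaces $(X,Y)$.

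A cycle lasts at most $25\Delta+2$ steps and uses four clocks. Every instruction is served within two cycles. ∎

### A.4 Reading the prompt

Let $K=\lceil A/\alpha\rceil$, and let $L\ge2$ be an even integer, to be chosen later. For $i\ge0$, put $k_i=5+Li$ and

$$
h_i=\alpha^{\lfloor i/K\rfloor}\sum_{j\ge0}\alpha^j\,\mathbf 1\{(F_{k_i+2}+j)\rho\in J_{k_i}\}.\tag{6}
$$

By Lemma 14, the term $j=0$ is present, so $\alpha^{\lfloor i/K\rfloor}\le h_i\le A\alpha^{\lfloor i/K\rfloor}$. We search for each $z_a(x)$ with these step sizes:

$$
w_{a,0}=z_a(x),\qquad\sigma_{a,i}=\begin{cases}1&w_{a,i}\ge0,\\-1&w_{a,i}<0,\end{cases}\qquad w_{a,i+1}=w_{a,i}-\sigma_{a,i}h_i.
$$

Write $\sigma_i=(\sigma_{a,i})_{a\in\Sigma}$.

**Lemma 17.** *There is a register program, called the reader, that obtains $\sigma_i$ at a time $T_i$, where*

$$
T_0=3,\qquad T_i\le2^{6+Li},\qquad T_{i+1}-T_i\ge2^{L(i+1)/2}.
$$

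*Proof.* Run a clock from time 0, with $\varepsilon_k=1$ exactly when $k=4+LKe$ for an integer $e\ge1$. Let $T_i=t_{k_i}$. Then $T_0=3$ and $T_i\le F_{6+Li}\le2^{6+Li}$. The last round before $T_{i+1}$ has at least $F_{4+L(i+1)}-1\ge2^{L(i+1)/2}$ steps.

Consider a round $k=k_i$. Since $k$ is odd, we have $\varepsilon_k=0$ and $p_{F_k}=\delta_k>0$. By (5),

$$
t_{k+1}=F_{k+2}-5-\lfloor i/K\rfloor.
$$

Associate with the $F_k$ steps of this round the *signal*

$$
g_1,\quad b_1,\quad b_2,\quad\dots,\quad b_{F_k-2},\quad b_{F_k-1}-g_0.
$$

Its entries come from a fixed finite set. The program knows each entry when it is needed, because it reads $b_j$ from $H_k$ at age $j$ and recognizes the last step by Lemma 15.

By (4), adding the signal to a register contributes $g_{F_k}-g_0$ to its value at time $t_{k+1}$. By (3), Lemma 14 and (6),

$$
g_{F_k}-g_0=\sum_{j\ge1:\ j\rho\in J_k}\alpha^j=\alpha^{F_{k+2}-\lfloor i/K\rfloor}\,h_i=\alpha^{t_{k+1}+5}\,h_i.\tag{7}
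$$

We maintain the invariant that $R_a$ holds $\alpha^{T_i}w_{a,i}$ at time $T_i$. At that time, a test against 0 gives $\sigma_{a,i}$. During round $k_i$, the reader adds $-\sigma_{a,i}\alpha^{-5}$ times the signal to $R_a$. By (7), $R_a$ holds $\alpha^{t_{k+1}}w_{a,i+1}$ at the end of the round. In all other rounds the reader adds 0 to $R_a$, so the invariant holds initially and is preserved. ∎

**Lemma 18.** *For each $L$ there is a Turing machine, called the decoder, with the following properties. Given $\sigma_0,\dots,\sigma_{m-1}$, it halts with memory $O(m)$, and either outputs $x$ or reports failure. For some constant $C_1$, it outputs $x$ whenever $m\ge C_1|x|$.*

*Proof.* We first show that the search converges:

$$
|w_{a,Ke}|\le A\alpha^{e-1}\qquad(e\ge0).\tag{8}
$$

This holds for $e=0$. In general, $|w_{a,i+1}|\le\max(|w_{a,i}|-h_i,\ h_i)$. The $K$ steps with $\lfloor i/K\rfloor=e$ have sizes in $[\alpha^e,A\alpha^e]$. So (8) for $e$ implies

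$$
|w_{a,K(e+1)}|\le\max(A\alpha^{e-1}-K\alpha^e,\ A\alpha^e)=A\alpha^e.
$$

Next, distinct strings $x,x'$ satisfy

$$
\sum_a|z_a(x)-z_a(x')|\ge q^{-|x'|}.\tag{9}
$$

Indeed, $\sum_az_a(x)=1+\alpha+\dots+\alpha^{|x|-1}$. If the lengths differ, the left side of (9) is therefore at least $\alpha^{\min(|x|,|x'|)}\ge q^{-|x'|}$. If the lengths agree, some $z_a(x)-z_a(x')$ is the value at $\alpha$ of a nonzero polynomial of degree less than $|x'|$, with coefficients in $\{-1,0,1\}$. Such a polynomial has no rational root in $(0,1)$. Its value is thus a nonzero multiple of $q^{-|x'|}$.

The decoder sets $e=\lfloor m/K\rfloor$ and $\zeta=2A\alpha^{e-1}$. It evaluates $\sum_{i<Ke}\sigma_{a,i}h_i$, truncating each series (6) after $O(m)$ terms so that the total truncation error is at most $\zeta/2$. By (8), this gives rationals $\hat z_a$ with $|\hat z_a-z_a(x)|\le\zeta$.

This takes memory $O(m)$. The integers $F_{k_i+2}+j$ have $O(m)$ bits, and $\rho$ is quadratic, so the indicators in (6) are decided by arithmetic on $O(m)$-bit integers. All the rationals have a common denominator $q^{O(m)}$.

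The decoder then runs through the strings $x'$ of length at most $e$, reusing its memory. It outputs $x'$ if

$$
2|\Sigma|\zeta<q^{-|x'|}\qquad\text{and}\qquad|z_a(x')-\hat z_a|\le\zeta\ \text{ for all }a.
$$

It reports failure if no string passes. By (9), only $x$ can pass. Since $\zeta$ decreases exponentially in $m$, the string $x$ does pass once $m\ge C_1|x|$. ∎

### A.5 Proofs of Theorems 3 and 6

We use the standard simulation of Turing machines by counter machines, which stores the two halves of the tape as integers in a fixed base (Minsky, 1967). The input is supplied as such an integer. A halting computation with memory $S$ has $2^{O(S)}$ steps. It is therefore simulated by $2^{O(S)}$ instructions on values at most $2^{O(S)}$. By Lemma 16, a register program executes it in $2^{O(S)}$ steps.

*Proof of Theorem 6.* Let $n=|x|$. We run three programs in parallel: the reader, and two counter machines called the *recorder* and the *worker*.

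The recorder encodes each sign vector as a nonzero digit in base $\beta=2^{|\Sigma|}+1$. When the reader supplies a digit, the recorder multiplies a counter by $\beta$ and adds the digit. If the worker is waiting at that point, the recorder copies the counter into a shared buffer and releases the worker. The worker empties the buffer before it waits again, so the two machines never use the buffer at the same time.

Handling the $m$-th digit takes $O(\beta^m)$ instructions on values less than $\beta^m$. By Lemma 16, it takes at most $C_2\beta^{2m}$ steps, where $C_2\ge1$ depends only on $|\Sigma|$. Now choose the even integer $L$ so that $2^{L/2}>C_2\beta^2$. By Lemma 17, the next digit arrives at least $2^{Lm/2}>C_2\beta^{2m}$ steps later. So the recorder never misses a digit.

The worker waits for a copy and runs the decoder on it. After a failure, it clears its counters and waits for another copy. After a success it has $x$, and it simulates $\mathcal M$ on $x$. If $\mathcal M$ halts with answer $\omega$, the whole program enters the final state of $\omega$. No final state is entered in any other way, which proves item 2.

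It remains to bound the time. The $m$-th digit arrives at time $2^{\Theta(m)}$. A copy with $m$ digits is therefore delivered and processed by time $2^{O(m)}$. A failed attempt has $m<C_1n$, so all failed attempts are over by some time $2^{O(n)}$. The first digit to arrive after that time has index $O(n)$. Hence the successful attempt uses $O(n)$ digits, and it also ends by time $2^{O(n)}$. The simulation of $\mathcal M$ takes $2^{O(S)}$ further steps. Since $S\ge n$, this proves item 1.

Finally, Lemma 12 converts the program into an averaged ARDT. Every threshold and every embedding entry is a rational linear combination of $1,g_{-2},g_{-1},g_0$ and $g_1$, and so lies in $\mathbb Q+\mathbb Q\theta$. ∎

*Proof of Theorem 3.* A Turing machine simulates the automaton on inputs of length $n$ with memory $n+1$. Apply Theorem 6 to this machine. ∎
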